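\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dvp}{\operatorname{div}_{\pi}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Initialization-Free Stein Variational Gradient Flow\\ with Gated Importance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard convergence guarantee for Stein Variational Gradient Descent (SVGD) is proportional to the initial divergence $\KL(\rho_0\mid\pi)$. Sun and Richt\'arik proposed to remove this dependence by multiplying the velocity by an importance weight $(\pi/\rho_t)^\beta$, $\beta\in(-1,0)$. Their bound presupposes that the resulting flow exists. We prove that it can blow up by condensing mass into a point, even from a Gaussian initialization for a strongly log-concave target, and in a time exponentially small in the dimension. No monotone weight avoids the problem: on every even target, such a weight either causes blow-up or has no initialization-free rate. We then show that an initialization-free flow does exist. It is obtained by making the weight vanish at a geometric sequence of values of $\rho_t/\pi$, which we call \emph{gates}. The gated flow has a global solution from \emph{every} initial density, with no condition on entropy or moments, and this solution converges to $\pi$. Its average Stein Fisher information on $[0,T]$ is at most $5/T$, in every dimension and without any functional inequality. Moreover, its total variation distance to $\pi$ never increases, and no R\'enyi divergence increases by more than a prescribed amount.
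\end{abstract}

\section{Introduction}

Bayesian computation requires samples from a distribution $\pi\propto e^{-V}$ on $\R^d$. SVGD \cite{lw} produces them by moving particles along a kernelized gradient of the Kullback--Leibler divergence. In continuous time and with infinitely many particles, their law $\rho_t$ satisfies \cite{liu}
\begin{equation}\label{eq:svgd}
\frac1T\int_0^T I_{Stein}(\rho_t\mid\pi)\,dt\le\frac{\KL(\rho_0\mid\pi)}{T},
\end{equation}
where $I_{Stein}$ is the Stein Fisher information. The numerator typically grows with $d$, and it is infinite for many initial densities.

Sun and Richt\'arik \cite{sr} introduced the $\beta$-SVGD flow, in which the SVGD velocity is multiplied by $(\pi/\rho_t)^\beta$. For $\beta\in(-1,0)$ they computed that, along a smooth solution, the numerator in \eqref{eq:svgd} can be replaced by
\[
C_\beta:=\frac{1}{|\beta|(1+\beta)},\qquad C_{-1/2}=4 .
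\]
They did not address whether a solution exists up to time $T$. This is a real issue, because the weight is unbounded and turns the continuity equation into a nonlinear conservation law. Capping the weight, as their algorithm does, brings back the dependence on $\rho_0$ (Theorem~\ref{thm:mono}). So the question behind their work remains: \emph{is there one importance weight for which the flow exists for all time, from every initial density, and converges at a rate independent of that density?}

\subsection{Summary of contributions}

We show that the answer is yes, and that the weight has to be chosen differently.
\begin{itemize}
\item {\bf An initialization-free flow.} We set the $\beta$-SVGD weight to zero at the values $\rho_t/\pi=q^j$, $j\in\mathbb Z$, and leave it unchanged outside thin neighborhoods of these values. The new flow has a global solution from every initial density. It attains the constant $C_\beta$ up to an arbitrarily small loss, and it converges to $\pi$ (Theorem~\ref{thm:main}). With the inverse multiquadric kernel and a distantly dissipative target, its time-averaged bounded Lipschitz distance to $\pi$ tends to zero uniformly over all initial densities (Corollary~\ref{cor:unif}).
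\item {\bf A data-processing inequality.} Along the same flow, total variation is nonincreasing and all R\'enyi divergences are nonincreasing up to an additive $\log q$.
\item {\bf A barrier for monotone weights.} Let $w$ be a nondecreasing function of $\rho_t/\pi$ and let the target be even. If $\int_1^\infty\frac{dc}{c\,w(c)}=\infty$, there is no initialization-free rate. Otherwise the flow blows up for some smooth data (Theorem~\ref{thm:mono}).
\item {\bf Blow-up of $\beta$-SVGD.} If $\beta<-1/d$, blow-up occurs for every target that we consider, from data arbitrarily close to it (Theorem~\ref{thm:every}). It can also occur by time $e^{-\Omega(d)}$ from the standard Gaussian (Proposition~\ref{prop:gauss}).
\end{itemize}

\subsection{Related works}

Lu, Lu and Nolen \cite{lln} proved well-posedness and weak convergence for the unweighted flow under moment and entropy conditions. Versions of \eqref{eq:svgd} are known in discrete time \cite{korba,ssr} and for finitely many particles \cite{bbg}, and they contain the initial divergence. Rates in stronger senses are known under a Stein log-Sobolev inequality \cite{dns}, which has been verified for special non-smooth kernels \cite{csw}, and near equilibrium on the torus \cite{cccf}. The idea of using importance weights to remove the initial divergence, and the constant $C_\beta$, are due to \cite{sr}. We know of no earlier existence theory for their flow.

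We use Kru\v{z}kov's entropy solutions \cite{kru,cmr} and Kuznetsov's form of the doubling of variables \cite{kuz}. Our level-by-level formulation follows the kinetic and renormalized theories \cite{lpt,bcw}. Nonlocal conservation laws with nonlinear mobility are studied in \cite{dfr,cdc}, among others, and it is well known in that literature that a mobility vanishing at a saturation density yields a maximum principle. Our observation is that infinitely many zeros can be inserted in the mobility at almost no cost in dissipation. Condensation caused by a superlinear mobility is known for the fixed drift $-x$ in models of Bose--Einstein particles \cite{cdt}. Here the drift is generated by the solution, and the point of condensation moves with it.

\section{Preliminaries}

The following two assumptions are in force throughout.

\begin{assumption}[$L$-smoothness]
$\pi=e^{-V}$ is a probability density, $V\in C^\infty(\R^d)$, and $\|\nabla^2V\|_{op}\le L$.
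\end{assumption}

\begin{assumption}
The kernel is $k(x,y)=\kappa(x-y)$, where $\kappa$ is smooth, radial and positive definite. For each $j\ge0$, $|\nabla^j\kappa(z)|\le C_j/(1+|z|)$. The Fourier transform of $\kappa$ is smooth and positive on $\R^d\setminus\{0\}$.
\end{assumption}

Gaussian kernels and the inverse multiquadric kernel $\kappa(z)=(1+|z|^2)^{-1/2}$ qualify. We set
\[
I_0:=-\Delta\kappa(0)>0,\qquad \Gamma:=\big(L\kappa(0)+I_0/d\big)^{1/2}.
\]
For the kernel $e^{-|z|^2/d}$ used in \cite{sr}, $\Gamma^2=L+2/d$.

\subsection{Notation}

We identify densities with measures. $B(z,r)$ is an open ball, $B_r=B(0,r)$, and $|B_r|$ is its volume. For a square matrix, $H\preceq-\lambda$ means $e^\top He\le-\lambda|e|^2$ for all $e$. The bounded Lipschitz distance $\dBL(\rho,\rho')$ is the supremum of $\int\phi\,d(\rho-\rho')$ over $1$-Lipschitz $\phi$ with $|\phi|\le1$.

\subsection{R\'enyi divergence}

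Write $u=\rho/\pi$. For $\alpha\in(0,\infty)\setminus\{1\}$, let $D_\alpha(\rho\mid\pi)=\frac1{\alpha-1}\log\int u^\alpha d\pi$. The limits $\alpha\uparrow1$ and $\alpha\uparrow\infty$ are $D_1=\KL$ and $D_\infty=\log\|u\|_\infty$ \cite{veh}.

\subsection{Background on weighted SVGD flows}

Let $\dvp\phi:=\pi^{-1}\dv(\pi\phi)=\dv\phi-\nabla V\cdot\phi$ be the Stein operator. The SVGD velocity and its weighted divergence are
\[
v_\rho(x):=\int h(x,y)\,d\rho(y),\qquad h(x,y):=-\kappa(x-y)\nabla V(y)-\nabla\kappa(x-y),\qquad a_\rho:=\dvp v_\rho .
\]
They are defined for every probability measure (Lemma~\ref{lem:kernel}). Let $\cH$ be the $d$-fold product of the reproducing kernel Hilbert space of $k$. The Stein Fisher information is
\[
I(\rho):=I_{Stein}(\rho\mid\pi):=\|v_\rho\|_\cH^2,
\]
with the value $+\infty$ if $v_\rho\notin\cH$.

A \emph{weight} is a function $w(t,c)\ge0$ on $[0,\infty)^2$ whose \emph{mobility} $m(t,c):=c\,w(t,c)$ is continuous, and Lipschitz in $c$ on bounded sets. The weighted flow moves the mass at $x$ with velocity $w(t,u_t(x))\,v_{\rho_t}(x)$, where $u_t=\rho_t/\pi$. With $v_t=v_{\rho_t}$ and $a_t=a_{\rho_t}$, its equation is
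\begin{equation}\label{eq:flow}
\partial_tu+\dvp\big(m(t,u)\,v\big)=0 .
\end{equation}
SVGD has $w=1$, and $\beta$-SVGD has $w(c)=c^{b}$, where we write $b:=-\beta$ from now on. Since a nonlinear mobility creates shocks, we work with entropy solutions.

\begin{definition}[Solution]\label{def:sol}
A solution is a curve of probability densities $\rho_t=u_t\pi$, continuous in $L^1$, with two properties, both in the sense of distributions. First, for every $c>0$,
\begin{equation}\label{eq:ent}
\nu_c:=\partial_t(u\wedge c)+\dvp\big(m(t,u\wedge c)\,v\big)-m(t,c)\one_{\{u>c\}}\,a\ \ge\ 0 .
\end{equation}
Second, $\partial_tu+\dvp(m(t,u\wedge c_n)v)\to0$ for some sequence $c_n\to\infty$. The solution is \emph{bounded} if $u$ is bounded on compact time intervals.
\end{definition}

Classical solutions satisfy \eqref{eq:ent} with equality. For bounded $u$, the second property is \eqref{eq:flow} itself, and the definition is Kru\v{z}kov's (Appendix~\ref{app:calc}).

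\begin{proposition}\label{prop:wp}
If $w$ and $u_0$ are bounded, there is a bounded solution on $[0,\infty)$. For any weight, if $u_0$ is bounded and Lipschitz, there is at most one bounded solution.
\end{proposition}

\section{Continuous time dynamics of the gated $\beta$-SVGD flow}

All proofs are in Appendix~\ref{app:proofs}.

\begin{definition}[Gated $\beta$-SVGD flow]
Fix $\beta\in(-1,0)$, a ratio $q>1$, and a continuous nonincreasing function $t\mapsto\delta_t\in(0,\frac12]$. The \emph{gates} are the points of $G:=\{q^j:j\in\mathbb Z\}$. The gated flow is \eqref{eq:flow} with $w(t,0)=0$ and
\begin{equation}\label{eq:gate}
w(t,c):=c^{\,b}\,\min\Big\{1,\ \frac{\operatorname{dist}(c,G)}{\delta_t\,(c\wedge1)}\Big\}.
\end{equation}
\end{definition}

This weight does not depend on $\rho_0$. It never exceeds the $\beta$-SVGD weight, and it equals that weight unless $c$ is within $\delta_t$ of a gate.

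\begin{theorem}[Main result]\label{thm:main}
For every probability density $\rho_0$ on $\R^d$, the gated flow has a solution on $[0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] With $K_q:=7/(1-q^{-1/2})$, for every $T>0$,
\begin{equation}\label{eq:main}
\frac1T\int_0^TI_{Stein}(\rho_t\mid\pi)\,dt\ \le\ \frac1T\Big(\sqrt{C_\beta}+K_q\Gamma\,\|\delta\|_{L^2(0,T)}\Big)^2 .
\end{equation}
\item[(ii)] The total variation distance from $\rho_t$ to $\pi$ is nonincreasing. For all $s\le t$ and $\alpha\in(0,\infty]$,
\[
D_\alpha(\rho_t\mid\pi)\le D_\alpha(\rho_s\mid\pi)+\log q .
\]
\item[(iii)] If $\delta\in L^2(0,\infty)$, then $\rho_t(E)\to\pi(E)$ as $t\to\infty$ for every Borel set $E$.
\end{enumerate}
If $\rho_0/\pi$ is bounded, every solution has these properties. If it is also Lipschitz, the solution is unique.
\end{theorem}

For example, take $\beta=-\frac12$ and $\delta_t=\delta_0/(1+t)$ with $\delta_0=\min\{\frac12,\frac1{5K_q\Gamma}\}$. Then
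\[
\frac1T\int_0^TI_{Stein}(\rho_t\mid\pi)\,dt\le\frac5T\qquad\text{for all $T>0$ and all $\rho_0$},
\]
and the constant tends to $4$ as $\delta_0\to0$.

The R\'enyi identity of \cite{sr} is not available here. Its analogue for a mobility $m$ uses the $f$-divergence with $f''=1/m$, and the gates make this divergence infinite. We argue one level at a time instead. The Stein Fisher information is the integral over $c$ of $\int_{\{u>c\}}a\,d\pi$, the flux of $\pi v$ out of the set $\{u>c\}$. At a level away from the gates, this flux feeds the quantity $\int(u\wedge c)\,d\pi$, which is at most $c\wedge1$ whatever $\rho_0$ is. The levels near the gates form too small a set to matter. At a gate, \eqref{eq:ent} says that shocks may carry mass to lower values of $u$, but nothing carries it to higher ones. Hence large values of $u$ can disappear quickly, and cannot be created.

\begin{corollary}\label{cor:unif}
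Let $\kappa(z)=(1+|z|^2)^{-1/2}$ and $\delta\in L^2(0,\infty)$. Suppose that $\pi$ is distantly dissipative: for some $\lambda>0$, $(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge\lambda|x-y|^2$ whenever $|x-y|$ is large enough. Then the solutions constructed in Theorem~\ref{thm:main} satisfy
\[
\lim_{T\to\infty}\ \sup_{\rho_0}\ \frac1T\int_0^T\dBL(\rho_t,\pi)\,dt=0,
\]
where the supremum is over all probability densities.
\end{corollary}

The Langevin diffusion does not have this property, because a Lipschitz drift needs an unbounded time to bring in distant mass.

\begin{remark}\label{rem:auto}
For a fixed accuracy $\eps$, the weight need not depend on time. With a constant $\delta\le\sqrt\eps/(2K_q\Gamma)$, the right side of \eqref{eq:main} is at most $\eps$ at $T=4C_\beta/\eps$. The next section shows that no monotone weight achieves even this without blowing up.
\end{remark}

\section{The $\beta$-SVGD flow without gates}

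Call a weight \emph{monotone} if it is independent of time, continuous, nondecreasing, and positive on $(0,\infty)$. Call $\rho_0$ \emph{smooth} if $u_0$ is smooth and constant outside a compact set. For such data, let $\rho^M_t$ be the bounded solution for the capped weight $w\wedge M$, given by Proposition~\ref{prop:wp}. For $w(c)=c^b$ this is the continuous time version of the population algorithm in \cite{sr}.

\begin{definition}[Condensation]
The flow from $\rho_0$ \emph{condenses by time $T$} if there are times $t_M\le T$, points $z_M$ and radii $r_M\to0$ with $\liminf_{M\to\infty}\rho^M_{t_M}(B(z_M,r_M))>0$.
\end{definition}

Condensation implies that the uncapped flow has no bounded solution on $[0,T]$, even with shocks. Indeed, such a solution would equal $\rho^M$ for all large $M$, and it cannot put a fixed mass in vanishing balls.

\subsection{A dichotomy for monotone weights}

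\begin{theorem}\label{thm:mono}
Let $V$ be even and let $w$ be monotone.
\begin{enumerate}
\item[(i)] Suppose $\int_1^\infty\frac{dc}{c\,w(c)}=\infty$. For every $T>0$ and $\eps\in(0,I_0)$ there is a smooth $\rho_0$ whose bounded solution exists on $[0,T]$ and has $I_{Stein}(\rho_t\mid\pi)>\eps$ for all $t\le T$.
\item[(ii)] Suppose $\int_1^\infty\frac{dc}{c\,w(c)}<\infty$. For every $\eps>0$ there is a smooth positive $\rho_0$ with $\KL(\rho_0\mid\pi)\le\eps$ from which the flow condenses by time $\eps$.
\end{enumerate}
\end{theorem}

Part (i) covers SVGD and every capped weight. Part (ii) covers $\beta$-SVGD for every $\beta<0$, in every dimension. The reason for the dichotomy can be seen at a zero of $v$, where \eqref{eq:flow} reads $\dot u=-a\,m(u)$. If $a>0$, the integral in the theorem measures the time that $u$ needs to come down from infinity. If $a<0$, it measures the time that $u$ needs to get there. For a smooth kernel both signs occur.

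\subsection{General targets and Gaussian initialization}

For power weights, symmetry is not needed.

\begin{theorem}\label{thm:every}
Let $\beta<-1/d$. For every $\eps>0$ there is a smooth positive $\rho_0$ with $\KL(\rho_0\mid\pi)\le\eps$ from which the $\beta$-SVGD flow condenses by time $\eps$.
\end{theorem}

This includes $\beta=-\frac12$ when $d\ge3$. For the remaining $\beta\in(-1,0)$ we have $C_\beta>d$, so the bound of \cite{sr} is not dimension-free there. Condensation also occurs from the most common initialization.

\begin{proposition}\label{prop:gauss}
Fix $\beta<0$ and $\eps\in(0,1)$. Let $\kappa(z)=e^{-|z|^2/d}$ and $\rho_0=\mathcal N(0,\mathrm{Id})$. There is $c_0>0$ such that, for all large $d$, there is a target with $\|\nabla^2V-\mathrm{Id}\|_{op}\le\eps$ and $\rho_0/\pi$ bounded for which the $\beta$-SVGD flow condenses by time $e^{-c_0d}$.
\end{proposition}

\section{Conclusion}

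Importance weights can remove the initial distribution from the convergence rate of the SVGD flow. A monotone weight does so only at the price of blow-up, whereas a gated weight gives a global flow from every density. Our results concern continuous time and infinitely many particles, and we make no claim about the iteration complexity of a discretization. We leave open uniqueness for general initial densities, convergence in total variation, and an initialization-free rate for the last iterate.

\appendix

\section{Calculus}\label{app:calc}

Let $\theta:=1+|\nabla V|^2$. Integration by parts with a cutoff gives $\int\theta\,d\pi\le1+Ld$.

\begin{lemma}\label{lem:kernel}
Let $\rho$ be a probability measure. The constants below depend only on $V$ and $\kappa$.
\begin{enumerate}
\item[(a)] $|\nabla^jv_\rho|\le C\theta^{1/2}$ for $j\le2$, and hence $\|v_\rho\|_{L^1(\pi)}+2\|a_\rho\|_{L^1(\pi)}\le C_*$. For $x$ in a bounded set, $h(x,\cdot)$ and $\nabla_xh(x,\cdot)$ are uniformly bounded and uniformly Lipschitz.
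\item[(b)] For a signed measure $\zeta$, $\|v_\zeta\|_{C^2_b}\le C\int\theta^{1/2}d|\zeta|$ and $\|a_\zeta\|_{C_b^1}\le C\int\theta\,d|\zeta|$.
\item[(c)] If $\rho/\pi$ is bounded, then $I(\rho)=\int a_\rho\,d\rho$, $\|v_\rho\|_{C_b^2}\le C\sqrt{I(\rho)}$ and $\|a_\rho\|_{L^2(\pi)}\le\Gamma\sqrt{I(\rho)}$.
\item[(d)] $v_\rho=0$ if and only if $\rho=\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
|\nabla_x^jh(x,y)|+|\nabla_y\nabla_x^jh(x,y)|\le\frac{C\,\theta(y)^{1/2}}{1+|x-y|},\qquad \frac{\theta(y)^{1/2}}{\theta(x)^{1/2}}\le1+L|x-y| .
\]
These give (a). Exchanging $x$ and $y$ in the second inequality gives $|\nabla V(x)||\nabla^j_xh(x,y)|\le C\theta(y)$, and (b) follows.

For (c), the reproducing property gives $\langle h(\cdot,y),\phi\rangle_\cH=\dvp\phi(y)$ and $\|h(\cdot,y)\|_\cH^2\le C\theta(y)$. Integrating in $y$ with $\phi=v:=v_\rho$ yields the identity. The reproducing property also bounds each derivative of $v$ by a multiple of $\|v\|_\cH$. In particular $|v|^2\le\kappa(0)I(\rho)$ and $\|\nabla v\|_F^2\le(I_0/d)I(\rho)$, because $-\nabla^2\kappa(0)=(I_0/d)\mathrm{Id}$. Two integrations by parts give
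\[
\int(\dvp v)^2d\pi=\int\Big(\operatorname{tr}\big((\nabla v)^2\big)+v^\top\nabla^2V\,v\Big)d\pi\le\Gamma^2I(\rho).
\]

For (d), $v_\pi=0$ by integration by parts. Suppose $v_\rho=0$, and consider the tempered distribution $P=\nabla\rho+\rho\nabla V$. If $\hat\psi\in C_c^\infty(\R^d\setminus\{0\})$, then $\psi=\psi_1*\kappa$ for a Schwartz function $\psi_1$. By Fubini's theorem $\psi*P=-\psi_1*v_\rho=0$. Thus $\hat P$ is supported at the origin, and $P$ is a polynomial. For every Schwartz function $\psi$, the polynomial $\psi*P$ is integrable against $(1+|x|)^{-1}$, so it vanishes. Hence $\nabla(e^V\rho)=e^VP=0$.
\end{proof}

We also need \eqref{eq:flow} with a prescribed field. Call $v$ \emph{regular} if each $v_t$ is smooth and $t\mapsto(v_t,a_t)$, with $a_t=\dvp v_t$, is piecewise continuous with values in $C_b^1$. By Lemma~\ref{lem:kernel}(b), the field of a bounded solution is regular. In the rest of this section $m$ may also be piecewise constant in time, and only right-continuity of $t\mapsto u_t$ is used. We often omit the time argument of $m$. By a cutoff argument, \eqref{eq:ent} can be integrated against $\psi\,d\pi$ for any bounded Lipschitz $\psi\ge0$.

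\begin{lemma}\label{lem:levels}
Let $u$ be a solution, $s\le t$ and $c>0$. Put $A_c(t):=\int(u_t\wedge c)\,d\pi$ and $g(t,c):=\int_{\{u_t>c\}}a_t\,d\pi$.
\begin{enumerate}
\item[(a)] $A_c(t)-A_c(s)\ge\int_s^tm(\tau,c)\,g(\tau,c)\,d\tau$.
\item[(b)] If $m\le\bar m$ on $[s,t]\times[0,c]$, then $\dBL(\rho_t,\rho_s)\le2\int(u_s-c)_+d\pi+C_*\bar m\,(t-s)$.
\item[(c)] For a positive Lipschitz function $U(t)$,
\[
\partial_t(u\wedge U)+\dvp\big(m(u\wedge U)v\big)\ge\one_{\{u>U\}}\big(\dot U+m(U)a\big).
\]
\end{enumerate}
Parts (a) and (c) also hold for a prescribed regular field.
\end{lemma}

\begin{proof}
For (a), test \eqref{eq:ent} with $\psi=1$. For (b), test it with $\psi=1\pm\phi\in[0,2]$, where $\phi$ is as in the definition of $\dBL$:
\[
\int\psi\,d\rho_t\ge\int\psi\,(u_t\wedge c)\,d\pi\ge\int\psi\,d\rho_s-2\int(u_s-c)_+d\pi-C_*\bar m\,(t-s).
\]
For (c), let $\varrho_n$ be a mollifier supported in $(0,1/n)$. Test \eqref{eq:ent} with $\psi(t,x)\varrho_n(c-U(t))$ and integrate over $c$. Use $\int(u\wedge c)\varrho_n'(c-U)\,dc=-\int\one_{\{u>c\}}\varrho_n(c-U)\,dc$ and let $n\to\infty$.
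\end{proof}

Let $Q(p,c):=\sgn(p-c)(m(p)-m(c))$. We have $|u-c|=u+c-2(u\wedge c)$ and $Q(u,c)=m(u)+m(c)-2m(u\wedge c)$. So for bounded $u$, Definition~\ref{def:sol} is equivalent to Kru\v{z}kov's inequalities
\begin{equation}\label{eq:kru}
\partial_t|u-c|+\dvp\big(Q(u,c)v\big)+\sgn(u-c)\,m(c)\,a\le0 .
\end{equation}
The value given to $\sgn(0)$ is immaterial, as one sees by taking one-sided limits in $c$.

Let $J$ be the probability density proportional to $(1+|z|^2)^{-d-1}$, and let $J_\eps=\eps^{-d}J(\cdot/\eps)$. Then $\int|z|J_\eps\le C\eps$ and $(\eps+|z|)|\nabla J_\eps|\le CJ_\eps$. For $\vartheta=1$ or $\vartheta=\theta$, define
\[
\mathcal D_\eps(f,\tilde f):=\iint|f(x)-\tilde f(y)|\,J_\eps(x-y)\,\vartheta(x)\,dy\,d\pi(x).
\]
For bounded $f$ we have $\mathcal D_\eps(f,f)\to0$ as $\eps\to0$.

\begin{lemma}\label{lem:stab}
Let $u,\tilde u$ be bounded solutions with the same mobility and with regular fields $v,\tilde v$. Then
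\begin{align*}
\mathcal D_\eps(u_t,\tilde u_t)\le\mathcal D_\eps(u_0,\tilde u_0)&+K\int_0^t\Big[\Big(\|\nabla\tilde v\|_\infty+\frac{\|v-\tilde v\|_\infty}{\eps}\Big)\mathcal D_\eps(\tilde u,\tilde u)+\mathcal D_\eps(a,\tilde a)\Big]ds\\
&+K'\int_0^t\|v\cdot\nabla\log\vartheta\|_\infty\,\mathcal D_\eps(u,\tilde u)\,ds .
\end{align*}
Here $K$ depends only on $d$, a bound $R$ for $\tilde u$, and the Lipschitz constant of $m$ on $[0,R]$. The constant $K'$ is the Lipschitz constant of $m$ on an interval containing the values of both solutions. The last term vanishes for $\vartheta=1$.
\end{lemma}

\begin{proof}
Write \eqref{eq:kru} for $u(t,x)$ with $c=\tilde u(s,y)$, and for $\tilde u(s,y)$ with $c=u(t,x)$. In the second inequality use $\dvp(Q\tilde v)=\tilde v\cdot\nabla_yQ+Q\tilde a$. Add the two inequalities, bound the sign by $1$, and restrict to $s=t$ by the usual mollification in $t-s$. With $Q=Q(u(x),\tilde u(y))$, this gives
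\[
\partial_t|u(x)-\tilde u(y)|+\operatorname{div}_{\pi,x}\big(Qv(x)\big)+\tilde v(y)\cdot\nabla_yQ\le m(\tilde u(y))\,|a(x)-\tilde a(y)| .
\]
Integrate against $J_\eps(x-y)\vartheta(x)\,dy\,d\pi(x)$. The right side gives the term with $\mathcal D_\eps(a,\tilde a)$, and the derivative of $\vartheta$ gives the term with $K'$. What remains is $\iint Q\,Z\,\vartheta\,dy\,d\pi$, where
\[
Z(x,y):=\operatorname{div}_y\big[(\tilde v(y)-v(x))J_\eps(x-y)\big],\qquad|Z|\le C\big(\|\nabla\tilde v\|_\infty+\eps^{-1}\|v-\tilde v\|_\infty\big)J_\eps(x-y).
\]
Since $\int Z\,dy=0$, we may replace $Q$ by $Q-Q(u(x),\tilde u(x))$. This difference is at most the Lipschitz constant of $m$ on $[0,R]$ times $|\tilde u(y)-\tilde u(x)|$.
\end{proof}

We shall use the following two facts twice.

\emph{Compactness.} For $\vartheta=1$ we have $\|f-J_\eps*\tilde f\|_{L^1(\pi)}\le\mathcal D_\eps(f,\tilde f)$, and the set $\{J_\eps*\tilde f:0\le\tilde f\le R\}$ is precompact in $L^1(\pi)$. So a family of functions $f$ is precompact if $\mathcal D_\eps(f,\tilde f)$ can be made uniformly small with common $\eps$ and $R$. Curves with values in a precompact set that are equicontinuous in $\dBL$ are equicontinuous in $L^1(\pi)$, and then the Arzel\`a--Ascoli theorem applies.

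\emph{Passage to the limit.} Suppose $u^n\to u$ in $C([0,T];L^1(\pi))$, and the mobilities, $v^n$ and $a^n$ converge locally uniformly. Then \eqref{eq:ent} passes to the limit whenever $\{u=c\}$ is a null set in space-time. This excludes countably many $c$, and these are recovered as limits from above.

\section{Missing Proofs}\label{app:proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:wp}]
We use Kru\v{z}kov's theorem in the form \cite[Theorem 2.3]{cmr}. If $f\in C^2$, $F\in C^1$, and $\partial_uf$, $F-\dv_xf$ and $\partial_u(F-\dv_xf)$ are bounded, then $\partial_tu+\dv[f(x,u)]=F(x,u)$ has an entropy solution for every bounded datum. It is bounded on finite time intervals and right-continuous in $L^1_{loc}$.

Let $w\le M$. On $[i/n,(i+1)/n)$, freeze the field at the value $v_{\rho^n_{i/n}}$. Replace $m$ there by a smooth function $m_{n,i}$ with compact support in $(0,\infty)$ and $0\le m_{n,i}(c)\le Mc$ for $c>0$. Choose these functions to converge to $m$ locally uniformly, with locally bounded Lipschitz constants. The theorem applies on each interval in turn, with $f=m_{n,i}(u)v$ and $F=f\cdot\nabla V$, because $F-\dv_xf=-m_{n,i}(u)a$. The resulting $u^n$ conserves $\int u^nd\pi$. By \eqref{eq:kru} with $c=0$, $\int|u^n|d\pi$ does not increase. Hence $u^n\ge0$.

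Let $S(t)=\sup_{s\le t}\int\theta\,d\rho^n_s$. Lemma~\ref{lem:kernel}(b) gives $\|v^n_t\|_{C^2_b}\le CS(t)^{1/2}$ and $\|a^n_t\|_{C^1_b}\le CS(t)$. Since $|\nabla\theta|\le2L\theta^{1/2}$, equation \eqref{eq:flow} yields $S(t)\le S(0)+CM\int_0^tS$. So $S$ is bounded on $[0,T]$, uniformly in $n$. Next, test Lemma~\ref{lem:levels}(c) with $\psi=1$ and $U(t)=\|u_0\|_\infty\exp(M\int_0^t\|a^n\|_\infty)$. It shows that $\int(u^n\wedge U)\,d\pi$ stays equal to $1$, so $u^n\le U$.

Lemma~\ref{lem:stab} with $u=\tilde u=u^n$ and Gr\"onwall's inequality now give
\begin{equation}\label{eq:self}
\mathcal D_\eps(u^n_t,u^n_t)\le C_T\big(\mathcal D_\eps(u_0,u_0)+\eps\big),\qquad t\le T .
\end{equation}
The fluxes are uniformly bounded, so the curves are equicontinuous in $\dBL$. A subsequence therefore converges in $C([0,T];L^1(\pi))$ for every $T$. The fields converge by Lemma~\ref{lem:kernel}(a), and the limit is a bounded solution. The same construction gives a bounded solution for a prescribed regular field that is continuous in time.

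For uniqueness, let $u,\tilde u$ be bounded solutions with the same Lipschitz datum, and take $\vartheta=\theta$. As in \eqref{eq:self}, $\mathcal D_\eps(\tilde u_t,\tilde u_t)\le C_T\eps$. Let $\eps\to0$ in Lemma~\ref{lem:stab} and use Lemma~\ref{lem:kernel}(b). We obtain $\|u_t-\tilde u_t\|_{L^1(\theta\pi)}\le C_T\int_0^t\|u_s-\tilde u_s\|_{L^1(\theta\pi)}ds$, so $u=\tilde u$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The mobility is $\min\{c^{1+b},\delta_t^{-1}c^b(c\vee1)\operatorname{dist}(c,G)\}$. It is locally Lipschitz, since $\operatorname{dist}(c,G)\le c$.

\emph{Step 1: every solution satisfies (ii).} The mobility vanishes at each gate $\xi$. By Lemma~\ref{lem:levels}(a),
\begin{equation}\label{eq:tail}
1-A_\xi(t)=\int(u_t-\xi)_+d\pi\quad\text{is nonincreasing in $t$, for every }\xi\in G .
\end{equation}
For $\xi=1$ this is the total variation distance. Every interval $[c/q,c]$ contains a gate, so $A_c(t)\ge A_{c/q}(s)$ for $s\le t$. Now
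\[
\int u^\alpha d\pi=\begin{cases}\alpha(1-\alpha)\int_0^\infty c^{\alpha-2}A_c\,dc,&0<\alpha<1,\\[2pt] \alpha(\alpha-1)\int_0^\infty c^{\alpha-2}(1-A_c)\,dc,&\alpha>1.\end{cases}
\]
After the substitution $c\mapsto qc$, we see that $\int u_t^\alpha d\pi$ is at least $q^{\alpha-1}\int u_s^\alpha d\pi$ if $\alpha<1$, and at most that if $\alpha>1$. This is (ii). The orders $1$ and $\infty$ follow by taking limits.

\emph{Step 2: existence for bounded data.} Let $\xi\ge\|u_0\|_\infty$ be a gate. Setting $w=0$ above $\xi$ gives a bounded weight, to which Proposition~\ref{prop:wp} applies. By \eqref{eq:tail}, every solution for either weight satisfies $u\le\xi$. So the two problems have the same solutions. This proves existence, and uniqueness for Lipschitz data. The existence argument and the bound $u\le\xi$ also apply to a prescribed field.

\emph{Step 3: every bounded solution satisfies (i).} By Lemma~\ref{lem:kernel}(c) and the Cauchy--Schwarz and Markov inequalities,
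\begin{equation}\label{eq:layer}
I(\rho_t)=\int u_ta_t\,d\pi=\int_0^\infty g(t,c)\,dc,\qquad|g(t,c)|\le\Gamma\sqrt{I(\rho_t)}\,\big(1\wedge c^{-1/2}\big).
\end{equation}
Let $N_t=\{c>0:\operatorname{dist}(c,G)<\delta_t(c\wedge1)\}$. These sets decrease with $t$. For fixed $c$, the times $t\le T$ with $c\notin N_t$ therefore form an interval, possibly empty, on which $m(t,c)=c^{1+b}$. Since $0\le A_c\le c\wedge1$, Lemma~\ref{lem:levels}(a) gives
\[
\int_0^T\one_{\{c\notin N_t\}}\,g(t,c)\,dt\le\frac{c\wedge1}{c^{1+b}},\qquad\text{and}\qquad\int_0^\infty\frac{c\wedge1}{c^{1+b}}\,dc=\frac1{1-b}+\frac1b=C_\beta .
\]
It remains to treat $N_t$. If $|c-q^j|<\delta_t(c\wedge1)$, then $\frac23q^j<c<2q^j$. The set of such $c$ has length at most $2\delta_t$ when $j\ge0$, and at most $4\delta_tq^j$ when $j<0$. Hence
\[
\int_{N_t}\big(1\wedge c^{-1/2}\big)dc\le3\delta_t\sum_{j\ge0}q^{-j/2}+4\delta_t\sum_{j<0}q^{j}\le K_q\delta_t .
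\]
The number $Y=\int_0^TI(\rho_t)\,dt$ is finite because $u$ is bounded. By \eqref{eq:layer} and Fubini's theorem,
\[
Y\le C_\beta+K_q\Gamma\int_0^T\delta_t\sqrt{I(\rho_t)}\,dt\le C_\beta+K_q\Gamma\|\delta\|_{L^2(0,T)}\sqrt Y .
\]
Solving this quadratic inequality gives \eqref{eq:main}.

\emph{Step 4: general data.} Let $u_0^n=(u_0\wedge n)/\int(u_0\wedge n)\,d\pi$, for $n$ so large that $u_0^n\le2u_0$. Let $u^n$ be a solution from Step 2, with field $v^n$. By \eqref{eq:tail} and Lemma~\ref{lem:levels}(b), for every gate $\xi$ and all $n,s,t$,
\begin{equation}\label{eq:ui}
\int(u^n_t-\xi)_+d\pi\le e(\xi),\qquad\dBL(\rho^n_t,\rho^n_s)\le2e(\xi)+C_*\xi^{1+b}|t-s|,
\end{equation}
where $e(\xi):=\int(2u_0-\xi)_+d\pi\to0$ as $\xi\to\infty$. So the curves are equicontinuous in $\dBL$.

Fix $l$, and let $\tilde u$ be a solution with datum $u_0^l$ and prescribed field $v^n$. It is bounded by a gate that depends only on $l$. Take $\vartheta=1$. We have
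\[
|a^n(x)-a^n(y)|\le C\|v^n\|_{C_b^2}\,\theta(x)^{1/2}|x-y| .
\]
By Lemma~\ref{lem:kernel}(c), it follows that $\|\nabla v^n_t\|_\infty+\eps^{-1}\mathcal D_\eps(a^n_t,a^n_t)\le C\sqrt{I(\rho^n_t)}$. By Step 3, the integral of this quantity over $[0,T]$ is bounded uniformly in $n$. Apply Lemma~\ref{lem:stab} first to the pair $(\tilde u,\tilde u)$, with Gr\"onwall's inequality, and then to $(u^n,\tilde u)$. We get
\[
\mathcal D_\eps(u^n_t,\tilde u_t)\le\|u_0^n-u_0^l\|_{L^1(\pi)}+C_{l,T}\big(\mathcal D_\eps(u_0^l,u_0^l)+\eps\big),\qquad t\le T .
\]
For $n\ge l$, the right side is uniformly small if we take $l$ large and then $\eps$ small. The finitely many curves with $n<l$ have compact range. Hence $\{u^n_t:t\le T\}$, with $n$ varying, is precompact in $L^1(\pi)$. A subsequence converges to some $u$ in $C([0,T];L^1(\pi))$, for every $T$.

By Lemma~\ref{lem:kernel}(a), the fields and their gradients converge locally uniformly. So $u$ satisfies \eqref{eq:ent} and \eqref{eq:ui}. For a gate $\xi$, the nonnegative measure $\pi\nu_\xi$ has mass $A_\xi(T)-A_\xi(0)\le e(\xi)$ on $(0,T)\times\R^d$. Therefore
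\[
\partial_tu+\dvp\big(m(u\wedge\xi)v\big)=\nu_\xi+\partial_t(u-\xi)_+\longrightarrow0\qquad(\xi\to\infty),
\]
and $u$ is a solution. The norm of $\cH$ is lower semicontinuous under pointwise convergence, so Fatou's lemma gives (i).

\emph{Step 5: convergence.} If $\delta\in L^2(0,\infty)$, then $\int_0^\infty I(\rho_t)\,dt<\infty$. Given $t_n\to\infty$, we can thus choose $s_n$ with $s_n-t_n\to0$ and $I(\rho_{s_n})\to0$. By \eqref{eq:tail} the family $(u_t)$ is uniformly integrable. Along a subsequence, $u_{s_n}$ and $u_{t_n}$ converge weakly in $L^1(\pi)$. The bound \eqref{eq:ui} holds for $u$, so they have the same limit $u_\infty$. Since $h(x,\cdot)$ is bounded, $v_{u_\infty\pi}(x)=\lim v_{s_n}(x)=0$ for every $x$. By Lemma~\ref{lem:kernel}(d), $u_\infty=1$. Hence $u_t\to1$ weakly in $L^1(\pi)$, which is (iii).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:unif}]
For this kernel and a distantly dissipative target with Lipschitz score, $I(\rho^n)\to0$ implies $\rho^n\to\pi$ weakly \cite[Theorem 8]{gm}. Therefore
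\[
\omega(s):=\sup\{\dBL(\rho,\pi):\rho/\pi\text{ bounded},\ I(\rho)\le s\}\to0\qquad(s\to0).
\]
By \eqref{eq:main}, $\int_0^\infty I(\rho_t)\,dt\le C$ with $C$ independent of $\rho_0$. For bounded data, Markov's inequality gives
\[
\frac1T\int_0^T\dBL(\rho_t,\pi)\,dt\le\omega(T^{-1/2})+2CT^{-1/2}.
\]
This bound passes to the limit in Step 4 above.
\end{proof}

In the remaining proofs, $\chi$ is a smooth even probability density supported in $B_1$, and $\chi_r=r^{-d}\chi(\cdot/r)$. Note that $\KL(\chi_r\mid\pi)=O(\log(1/r))$ as $r\to0$. If $V$ and a smooth $\rho_0$ are even, then $\rho_t^M$ is even by uniqueness, and its field vanishes at the origin. We use three lemmas from Appendix~\ref{app:misc}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:mono}]
(i) Since $\nabla V(0)=0$, we have $\nabla_xh(0,0)=(I_0/d)\mathrm{Id}$. So there is $C_1$ such that, for $r\le1$ and every even $\rho$ supported in $B_{2r}$,
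\begin{equation}\label{eq:source}
|v_\rho(x)|\le\frac{I_0}d(1+C_1r)|x|,\qquad a_\rho(x)\ge I_0(1-C_1r)\qquad(x\in B_{2r}).
\end{equation}
Fix $r_1\le1$ with $I_0(1-C_1r_1)>\eps$. Take $\rho_0=\chi_{r_0}$ with $r_0<r_1$, so that $u_0\le U_0:=C_2r_0^{-d}$. Let $u$ be the solution with cap $M=w(U_0)$. Starting from $(U_0,r_0)$, and for as long as $r\le r_1$, solve
\[
\dot U=-I_0(1-C_1r)\,U\,w(U),\qquad\dot r=\frac{I_0}d(1+C_1r)\,r\,w(U).
\]
We claim that $u_t\le U(t)$ and that $\rho_t$ is supported in $\overline B_{r(t)}$. The velocity is bounded, so the support grows at a bounded speed. It therefore suffices to prove the claim on an initial time interval on which the support lies in $B_{2r(t)}$. There \eqref{eq:source} holds, so $\dot U+m(U)a\le\dot U+m(U)\|a\|_\infty<\infty$ and $\dot U+m(U)a\ge0$ on the support. Lemma~\ref{lem:levels}(c), tested with $1$, gives $u\le U$. The speed on the support is then at most $|x|\dot r/r$. Testing \eqref{eq:flow} with a nondecreasing function of $|x|/r(t)$ shows that no mass leaves $\overline B_{r(t)}$. This proves the claim.

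In particular the cap is inactive, and $I(\rho_t)=\int a_t\,d\rho_t>\eps$, until $r$ reaches $r_1$. We have $d\log U/d\log r\le-d+2dC_1r$. So at that moment $U\le U_1:=C_2e^{2dC_1r_1}r_1^{-d}$. The elapsed time is at least $I_0^{-1}\int_{U_1}^{U_0}dc/m(c)$, which exceeds $T$ if $r_0$ is small.

(ii) Take an even $\bar\rho$ and constants $\lambda,r_1$ from Lemma~\ref{lem:sink}. Let $\rho_0=(1-\mu)\bar\rho+\mu\chi_{r_0}$ with $r_0\le r_1$. Lemma~\ref{lem:levels}(b) with $c=2$ gives
\[
\dBL(\rho^M_t,\bar\rho)\le4\mu+C_*m(2)\,t .
\]
By Lemma~\ref{lem:kernel}(a), there are $\mu_0\in(0,1)$ and $T\in(0,\eps]$, independent of $M$ and $r_0$, such that $\nabla v^M_t\preceq-\lambda$ on $B_{r_1}$ whenever $\mu\le\mu_0$ and $t\le T$. Choose $A$ with $\frac2{\lambda d}\int_A^\infty dc/m(c)\le T$, and put $\mu=4A|B_{r_0}|\sup_{B_{r_0}}\pi$. For small $r_0$ we have $\mu\le\mu_0$ and, by convexity, $\KL(\rho_0\mid\pi)\le\eps/2+\mu\KL(\chi_{r_0}\mid\pi)\le\eps$. Lemma~\ref{lem:crit} now applies.
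\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:every}]
By $L$-smoothness, $\pi(B(x,1))\ge\frac12e^{-L/2}|B_1|\,\pi(x)$. So $\pi$ vanishes at infinity and has a mode, which we place at the origin. Take $\bar\rho,\lambda,r_1$ from Lemma~\ref{lem:sink}. For a small $\eta>0$, let
\[
R\le\min\{\eta^2,r_1/3\},\qquad\mu\le\eta^2,\qquad T=\eta^2R,\qquad\rho_0=(1-\mu)\bar\rho+\mu\chi_{R/10}.
\]
Let $u$ be the capped solution and $m$ the capped mobility. Constants $C$ do not depend on $M,\eta,R,\mu$.

\emph{Step 1: the zero of the field moves little.} Put
\[
F(t)=\int m(u_t)|v_t|\,d\pi,\qquad X(t)=\int_0^tF,\qquad S(t)=\int\theta\,d\rho_t,\qquad S_*=\sup_{B_{r_1}}\theta+3\int\theta\,d\pi .
\]
We work on the maximal interval $[0,t_1]\subset[0,T]$ on which $X\le\eta R$ and $S\le2S_*$, and we improve both bounds.

By \eqref{eq:flow} and Lemma~\ref{lem:kernel}(a), $\|v_t-v_s\|_{C^1(B_{r_1})}\le C|X(t)-X(s)|$. Also $|v_0(0)|\le C\mu R$, because $h(0,0)=0$. For small $\eta$ it follows that $\nabla v_t\preceq-\lambda$ on $B_{r_1}$ and $|v_t(0)|\le\lambda R/20$. Hence $v_t(x)\cdot x<0$ for $R/10\le|x|<r_1$. By Brouwer's theorem and strong monotonicity, $v_t$ has a unique zero $z(t)$ in $B_{r_1}$, and
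\[
|z|\le R/10,\qquad|\dot z|\le CF,\qquad v_t(x)\cdot(x-z)\le-\lambda|x-z|^2,\qquad|v_t(x)|\le C|x-z|\quad(x\in B_{r_1}).
\]

Since $S\le2S_*$, both $v$ and $a$ are bounded by a constant. So we can choose $U(t)=2+Ct\le3$ with $\dot U+m(U)a\ge0$. Subtracting Lemma~\ref{lem:levels}(c) from \eqref{eq:flow} gives
\[
\partial_t(u-U)_++\dvp\big((m(u)-m(U))_+v\big)\le0 .
\]
Test this with a radial nondecreasing $\psi$ that vanishes on $B_{R/10}$ and equals $1$ outside $B_{R/2}$. Then $v\cdot\nabla\psi\le0$ and $\psi(u_0-2)_+=0$. We conclude that $u\le3$ outside $B_{R/2}$.

This has three consequences. First, $S\le S_*$. Second, the region outside $B_{R/2}$ contributes at most $C$ to $F$. Third, testing \eqref{eq:flow} with a cutoff between $B_{2R}$ and $B_{3R}$ gives $\rho_t(B_{2R})\le\rho_0(B_{3R})+CT/R\le C\eta^2$.

Now test \eqref{eq:flow} with $\phi=(R-|x-z(t)|)_+$, which is supported in $B_{2R}$:
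\[
\frac d{dt}\int\phi\,d\rho_t\ge\lambda\int_{B(z,R)}|x-z|\,m(u)\,d\pi-C\eta^2|\dot z| .
\]
Here $0\le\int\phi\,d\rho_t\le C\eta^2R$ and $B(z,R)\supset B_{R/2}$. So the region $B_{R/2}$ contributes at most $C\eta^2(R+X)$ to $X$. Altogether $X\le C\eta^2R$. Fix $\eta$ so small that this gives $X\le\eta R/2$. Then $t_1=T$. Decreasing $\eta$ if necessary, the path length $\ell(t):=\int_0^t|\dot z|$ satisfies $\ell(T)\le R/10$.

\emph{Step 2: a shrinking ball.} Let $\sigma=R/T=\eta^{-2}$, and let $t_*$ maximize $\sigma t/2-\ell(t)$ on $[0,T]$. Comparing with $t=T$ gives $\sigma t_*/2\ge2R/5$. For $t\le t_*$, set $r(t)=\sigma(t_*-t)-(\ell(t_*)-\ell(t))$. By the choice of $t_*$,
\[
\tfrac12\sigma(t_*-t)\le r(t)\le\sigma(t_*-t)\le R,\qquad|\dot z|-\dot r=\sigma,\qquad B(z(0),r(0))\supset B_{R/10}.
\]
For large $M$, let $t_M$ be the first time at which $r=r_M:=\sigma/(\lambda M)$. On $[0,t_M]$, Lemma~\ref{lem:ball} applies with $\Theta=(\sigma/(\lambda r))^{1/b}$. Since $d>1/b$,
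\[
\rho^M_{t_M}\big(B(z(t_M),r_M)\big)\ge\mu-C\sigma^{1+1/b}\int_0^{t_*}r^{\,d-1-1/b}\,dt\ge\mu-C'\sigma^{1/b}R^{\,d-1/b}.
\]
Choose $\mu=2C'\sigma^{1/b}R^{\,d-1/b}$, so that the right side equals $\mu/2$. For small $R$ we have $\mu\le\eta^2$, $T\le\eps$, and $\KL(\rho_0\mid\pi)\le\eps/2+C\mu\log(1/R)\le\eps$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:gauss}]
Choose $\gamma>0$ with $(1+b)\gamma<b(1-\gamma)$. Let $W:[0,\infty)\to[0,1]$ be smooth, with $W=1$ on $[0,\frac14]$, $W\le\gamma$ on $[\frac12,\infty)$, $W=0$ on $[2,\infty)$, and $W'(1)>0$. Define
\[
\pi(x)=Z^{-1}\rho_0(x)\,e^{-\eta d\,W(|x|^2/d)} .
\]
Then $\|\nabla^2V-\mathrm{Id}\|_{op}\le\eta(2\|W'\|_\infty+8\|W''\|_\infty)\le\eps$ for a small $\eta$ independent of $d$.

Let $S=|Y|^2/d$ with $Y\sim\rho_0$. The chi-squared tail bound gives $\mathbb P(S\le\frac12)\le e^{-d/16}$. So, for large $d$,
\[
\tfrac12e^{-\eta\gamma d}\le Z\le1,\qquad\int\big(u_0-e^{\eta\gamma d}\big)_+d\pi\le e^{-d/16}.
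\]
From $v_0(x)=-\int\kappa(x-y)\nabla\log u_0(y)\,d\rho_0(y)$ we compute
\[
\nabla v_0(0)=-\frac{4\eta}d\,\E\big[e^{-S}S\,W'(S)\big]\,\mathrm{Id}.
\]
The expectation tends to $W'(1)/e$. Thus $\nabla v_0(0)\preceq-3\lambda$ for large $d$, where $\lambda=\eta W'(1)/(ed)$.

Since $L\le2$ and $\nabla V(0)=0$, the proof of Lemma~\ref{lem:kernel}(a) gives constants that are polynomial in $d$, for $x\in B_1$. Take $r_0\le1$ so small that $\nabla v_0\preceq-2\lambda$ on $B_{r_0}$. On this ball $u_0=Ze^{\eta d}$, and $\pi$ varies by a factor of at most $2$. So the mass condition of Lemma~\ref{lem:crit} holds with $A=e^{\eta(1-\gamma)d}/16$. The time condition holds with
\[
T=\frac{2A^{-b}}{\lambda db}=O\big(e^{-b\eta(1-\gamma)d}\big).
\]
Finally, Lemma~\ref{lem:levels}(b) with $c=e^{\eta\gamma d}$ gives, for all $M$ and $t\le T$,
\[
\sup_{B_1}\|\nabla v^M_t-\nabla v_0\|_{op}\le\mathrm{poly}(d)\big(e^{-d/16}+e^{(1+b)\eta\gamma d}\,T\big).
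\]
By the choice of $\gamma$, this is at most $\lambda$ for large $d$. Lemma~\ref{lem:crit} applies.
\end{proof}

\section{Miscellaneous}\label{app:misc}

The first lemma produces an attracting zero of the field, for a density close to $\pi$.

\begin{lemma}\label{lem:sink}
Suppose $\nabla V(0)=0$, and let $\eps>0$. There are a smooth $\bar\rho$ and constants $\lambda,r_1>0$ such that
\[
\tfrac12\le\bar\rho/\pi\le2,\qquad\KL(\bar\rho\mid\pi)\le\eps/2,\qquad v_{\bar\rho}(0)=0,\qquad\nabla v_{\bar\rho}\preceq-3\lambda\ \text{ on }B_{r_1}.
\]
If $V$ is even, $\bar\rho$ can be taken even.
\end{lemma}

\begin{proof}
Let $E$ be the vector space of pairs $(v_{\psi\pi}(0),\operatorname{sym}\nabla v_{\psi\pi}(0))$ with $\psi\in C_c^\infty$. Suppose that $E$ contains no pair $(0,H)$ with $H$ negative definite. By separation, there is a nonzero positive semidefinite matrix $P$ orthogonal to $\{H:(0,H)\in E\}$. On $E$, the functional $\langle P,H\rangle$ is then a linear function of the first component. Since $\psi$ is arbitrary, there is $p\in\R^d$ with
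\[
\langle P,\nabla_xh(0,y)\rangle=p\cdot h(0,y)\qquad\text{for all }y .
\]
At $y=0$ this reads $(I_0/d)\operatorname{tr}P=0$, a contradiction.

So some $\psi$ gives such a pair. If $V$ is even, its even part gives the same pair. Take $\bar\rho=(1+s(\psi-\int\psi\,d\pi))\pi$ with $s>0$ small. Since $v_\pi=0$, we have $v_{\bar\rho}=s\,v_{\psi\pi}$, and the claim follows by continuity.
\end{proof}

The second lemma says that a shrinking ball leaves behind only mass on which $u$ is small.

\begin{lemma}\label{lem:ball}
Let $u$ be a bounded solution on $[0,T]$ for a monotone weight. Let $z(t)$ and $r(t)>0$ be Lipschitz, and let $\sigma(t),\Theta(t)>0$ be continuous. Suppose that
\[
|\dot z|-\dot r\le\sigma\le\lambda\,r\,w(\Theta),
\]
and that $v_t(x)\cdot(x-z)\le-\lambda|x-z|^2$ and $\pi\le\bar\pi$ on $B(z(t),r(t))$. Then
\[
\rho_T\big(B(z(T),r(T))\big)\ge\rho_0\big(B(z(0),r(0))\big)-\bar\pi\,d\,|B_1|\int_0^T\sigma\,\Theta\,r^{d-1}\,dt .
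\]
\end{lemma}

\begin{proof}
Test \eqref{eq:flow} with $\phi=1\wedge\eps^{-1}(r-|x-z|)_+$. With $\Sigma=\{r-\eps<|x-z|<r\}$,
\[
\frac d{dt}\int\phi\,d\rho_t\ge\frac1\eps\int_\Sigma u\,\big(\lambda(r-\eps)w(u)-\sigma\big)\,d\pi .
\]
The quantity $u(\lambda rw(u)-\sigma)$ is nonnegative where $u\ge\Theta$, and at least $-\sigma\Theta$ elsewhere. So the integrand is at least $-\sigma\Theta-O(\eps)$. Also $\pi(\Sigma)\le\eps\bar\pi d|B_1|r^{d-1}$. Integrate in time and let $\eps\to0$.
\end{proof}

\begin{lemma}\label{lem:crit}
Let $V$ and a smooth $\rho_0$ be even, and let $w$ be monotone. Suppose that $\nabla v^M_t\preceq-\lambda$ on $B_{r_0}$ for all $M$ and all $t\le T$. Let $\bar\pi=\sup_{B_{r_0}}\pi$, and suppose that for some $A>0$,
\[
\rho_0(B_{r_0})\ge4A\bar\pi|B_{r_0}|,\qquad T\ge\frac2{\lambda d}\int_A^\infty\frac{dc}{c\,w(c)} .
\]
Then the flow condenses by time $T$.
\end{lemma}

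\begin{proof}
Let $w_M=w\wedge M$, and solve $\dot\Theta=\frac{\lambda d}2\Theta\,w_M(\Theta)$ with $\Theta(0)=A$. Apply Lemma~\ref{lem:ball} with
\[
z=0,\qquad r=r_0(A/\Theta)^{2/d},\qquad\sigma=-\dot r=\lambda\,r\,w_M(\Theta).
\]
The mass lost is at most
\[
\bar\pi\,d\,|B_1|\int_0^{r_0}A\,(r_0/r)^{d/2}\,r^{d-1}\,dr=2A\bar\pi|B_{r_0}| .
\]
Hence $\rho^M_T(B_{r(T)})\ge\frac12\rho_0(B_{r_0})$. By the condition on $T$, we have $\Theta(T)\ge c$ as soon as $M\ge w(c)$. So $r(T)\to0$ as $M\to\infty$.
\end{proof}

\end{document}
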